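# Linear complementarity, forced symmetry breaking, and the maximum degree of an LCP map

Claude

*Autonomous unpublished manuscript*

**Abstract.** Motivated by a count in the minimal model of forced symmetry breaking constructed by Arjevani and Field, we solve two extremal problems studied by Morris. The largest degree of the piecewise linear map associated to an $n\times n$ linear complementarity problem is shown to be $\binom{n-1}{[(n-1)/2]}$. A simplicial $(n-1)$-polytope with $2n$ vertices, labelled in pairs, is shown to have at most $n$ times this number of complementary facets. Sharp bounds are proved for faces of every dimension and for all simplicial spheres, and the $S_n$-symmetric example is combinatorially the only one of maximal degree. As applications, we find the largest degree of a ReLU network with a given number of units and, in a range of degrees exponential in the dimension, the least number of vertices needed for a simplicial map of spheres of given degree.

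## 1. Introduction

We determine how many solutions of a linear complementarity problem can be forced by topology. The first part of the introduction describes the problem and a parallel in equivariant bifurcation theory. The second part states the results.

### 1.1. Motivation and background

Given a real $n\times n$ matrix $M$ and $q\in\mathbb R^n$, the *linear complementarity problem* $\mathrm{LCP}(M,q)$ asks for $z\in\mathbb R^n$ such that
$$z\ge 0,\qquad w=Mz+q\ge 0,\qquad z_jw_j=0\quad(1\le j\le n).\tag{1}$$
The optimality conditions of quadratic programming and the equilibrium conditions of bimatrix games have this form [7]. Write $x=x^+-x^-$ for the decomposition into positive and negative parts. Setting $z=x^+$ and $w=x^-$ turns (1) into $F_M(x)=-q$, where
$$F_M(x)=Mx^+-x^-$$
is the *LCP map*. If $F_M$ vanishes only at the origin, $M$ is called an *$R_0$-matrix*, and $F_M$ has a degree $\deg M$. For almost every $q$, (1) then has at least $|\deg M|$ solutions. See Howe and Stone [9] and [7, Chap. 6].

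How large can $|\deg M|$ be? Morris studied this question in [14], and it led him to the following problem [15]. Label the vertices of a simplicial $(n-1)$-polytope $s_1,t_1,\dots,s_n,t_n$, and call a face *complementary* if its vertices have distinct subscripts. How many complementary faces can there be? Morris gave polytopes attaining a conjectured bound, and results supporting the conjecture.

As far as we know, both problems have remained open, and the general upper bounds for the degree have been of order $2^n$. The Upper Bound Theorem does not help, since it allows roughly $2.6^n$ facets. If no pair $s_jt_j$ is an edge, the argument of Adin and Stanley for centrally symmetric spheres applies (see [16]). In general, the complementary faces form a complex that need not be Cohen–Macaulay, or even pure.

The extremal number also appears in work of Arjevani and Field [3, §4]. They consider $x'=\lambda x-Q(x)$, where $Q$ is the quadratic equivariant of the standard representation of $S_n$, and force it by a constant vector along one of $n$ equivalent axes. For odd $n$ they obtain the following picture.

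1. The solutions are pinned to fixed point spaces, and Bézout's theorem shows that there are no others.
2. The solutions annihilate in pairs, except for $\binom{n-1}{[n/2]}$ of them.
3. The survivors have the same index, so no perturbation can leave fewer.

The equations $z_j(Mz+q)_j=0$ also form a quadratic system whose solutions are pinned to subspaces. For an $S_n$-symmetric matrix, forcing along one axis reproduces this picture, with the same number of survivors (Example 3.2).

For a general matrix we force along each of the $n$ axes in turn, and an average over the axes takes the place of symmetry. All the solutions obtained are vertices of a single polytope, where they can be counted together. The Bézout count is made degree by degree in a face ring, and the hard Lefschetz theorem replaces the explicit pairing. Applying that theorem to a subcomplex of a sphere is an idea of Kalai [10].

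### 1.2. Outline of paper and main results

Throughout,
$$d=n-1,\qquad r=[d/2],\qquad B_n=\binom{n-1}{r}.$$
Thus $B_1,B_2,\ldots=1,1,2,3,6,10,20,\ldots$, and $B_n\sim 2^n/\sqrt{2\pi n}$.

Section 2 associates a labelled sphere to a matrix. Section 3 treats the symmetric model. Its sphere $K_n^\star$ is the boundary complex of the polytope dual to the slice
$$\{z\in[0,1]^n \mid z_1+\dots+z_n=r+\tfrac12\}.$$
The two main results are proved in Section 4.

**Theorem A.** *Let $n\ge3$. Let $K$ be the boundary complex of a simplicial $(n-1)$-polytope, or any homology $(n-2)$-sphere, with vertices among $s_1,t_1,\dots,s_n,t_n$. For $1\le j\le n-1$, the number of complementary faces with $j$ vertices is at most*
$$\binom nj\sum_{p=j+r-d}^{r}\binom jp .\tag{2}$$
*All these bounds are attained by $K_n^\star$. In particular, $K$ has at most $nB_n$ complementary facets. It has exactly $nB_n$ if and only if every face is complementary and every complementary set with at most $r$ elements is a face.*

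**Theorem B.** *Let $n\ge2$.*

1. *The degrees of $n\times n$ $R_0$-matrices are exactly the integers in $[-B_n,B_n]$.*
2. *If all minors of $M$ are non-zero, the $n$ problems $\mathrm{LCP}(M,-e_i)$ have at most $nB_n$ solutions in total. Hence $\mathrm{LCP}(M,q)$ has at most $B_n$ solutions for all $q$ in some non-empty open set.*
3. *If in addition $n\ge3$ and $|\deg M|=B_n$, then $\{z\mid z\ge0,\ Mz\ge0\}$ is combinatorially the cone over the slice above.*

The new content is the upper bound and the cases of equality. No novelty is claimed for the examples. Our account of [14, 15] is from recollection, and no proof depends on it. Since Theorem A gives the exact maximum, it decides Morris's conjecture in whatever form the bound is written.

Section 5 contains two applications.

**Theorem C.** *A proper map $\mathbb R^p\to\mathbb R^p$ computed by a feedforward network with $N\ge1$ ReLU units, of any depth and with skip connections allowed, has degree at most $B_N$ in absolute value. If $p\ge N$, the bound is attained with one hidden layer.*

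Let $\lambda(m,D)$ be the least number of vertices of a triangulated $m$-sphere that has a simplicial map of degree $D$ to the boundary of the $(m+1)$-simplex. Madahar and Sarkaria determined $\lambda(2,D)$ [12]. For $m\ge3$, the results known to us are constructions [5] and exact values for $D\le4$ [2].

**Theorem D.** *If $m\ge1$ and $2\le D\le B_{m+2}$, then*
$$\lambda(m,D)=m+2+\min\{e\mid B_e\ge D\}.$$

Section 6 lists some remaining questions.

## 2. Complementarity problems and labelled spheres

### 2.1. Preliminaries and notation

Set $\mathbf n=\{1,\dots,n\}$, let $e_1,\dots,e_n$ be the standard basis of $\mathbb R^n$, and put $\mathbf 1=\sum e_j$. For $S\subset\mathbf n$, let $M_S$ be the principal submatrix on $S$, with $\det M_\emptyset=1$.

A continuous, positively homogeneous self-map of $\mathbb R^n$ that vanishes only at the origin is proper. Its degree is invariant under homotopy through such maps. In particular, the $R_0$-matrices form an open set on which the degree is locally constant.

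On the orthant where $x_j>0$ exactly for $j\in S$, the map $F_M$ is linear with determinant $\det M_S$. So $M$ is an $R_0$-matrix if its principal minors are non-zero. If also $z+w>0$ for every solution of (1), then
$$\deg M=\sum_{z\text{ solves (1)}}\operatorname{sgn}\det M_{\operatorname{supp}z}.\tag{3}$$

### 2.2. Labelled spheres

A *homology $(d-1)$-sphere* is a simplicial complex $K$ of dimension $d-1$ in which the link of every face $F$, including $F=\emptyset$, has the integral homology of $S^{d-1-|F|}$. Every triangulated sphere is an example. Each ridge lies in exactly two facets, and any two facets are joined by a chain of facets meeting in ridges. There is a fundamental cycle $\sum\epsilon(F)F$, where $F$ runs over the facets, each with an order on its vertices, and $\epsilon(F)=\pm1$.

**Definition 2.1.** A *labelling* of a homology $(n-2)$-sphere $K$ is a map $\pi$ from its vertices to $\mathbf n$. A set of vertices is *complementary* if $\pi$ is injective on it. We write $c_j(K)$ for the number of complementary faces with $j$ vertices.

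A labelling is the same as a simplicial map from $K$ to the boundary of the simplex on $\mathbf n$. Let $\mathcal F_i$ be the set of complementary facets that omit the label $i$. Order the vertices of $F\in\mathcal F_i$ by label and set $\operatorname{sgn}F=(-1)^{i-1}\epsilon(F)$. For every $i$,
$$\deg\pi=\sum_{F\in\mathcal F_i}\operatorname{sgn}F.\tag{4}$$
Summing over $i$ gives
$$n\,|\deg\pi|\le c_d(K),\tag{5}$$
with equality if and only if all complementary facets have the same sign.

*Remark 2.2.* If $F,F'\in\mathcal F_i$ share a ridge, their signs are opposite. Indeed, the two vertices outside the ridge have the same label, so they occupy the same position. The coefficient of the ridge in the boundary of the fundamental cycle is therefore $\pm(\epsilon(F)+\epsilon(F'))$, and this is zero.

### 2.3. Forcing along an axis

Call $M$ *generic* if all its minors are non-zero. Equivalently, any $n$ of the $2n$ linear forms
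$$\ell_{s_j}(z)=z_j,\qquad \ell_{t_j}(z)=(Mz)_j$$
are independent. Put $\ell(z)=\sum z_j$ and
$$P_M=\{z\mid z\ge0,\ Mz\ge0,\ \ell(z)=1\}.$$
For generic $M$, at most $n-1$ of the forms vanish at a point of $P_M$, and together with $\ell$ they are independent. Hence $P_M$ is empty or is a simple polytope of dimension $n-1$.

In the second case, let $K_M$ consist of the sets of symbols $s_j,t_j$ whose forms have a common zero in $P_M$. This is the boundary complex of the dual polytope. Label it by $\pi(s_j)=\pi(t_j)=j$.

The next lemma is the link between Morris's two problems.

**Lemma 2.3.** *Let $n\ge2$ and let $M$ be generic. If $P_M$ is empty, no $\mathrm{LCP}(M,-e_i)$ has a solution and $\deg M=0$. Otherwise:*

1. *The solutions of $\mathrm{LCP}(M,-e_i)$ correspond bijectively to $\mathcal F_i$, and they all satisfy $z+w>0$.*
2. *$\deg M=\pm\deg\pi$.*

*Proof.* A solution satisfies $Mz\ge e_i$, so it is a positive multiple of a point of $P_M$. With (3), this settles the case $P_M=\emptyset$.

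For each $j\ne i$, one of $\ell_{s_j},\ell_{t_j}$ vanishes at a solution $z$. By genericity no further form vanishes. So $z$ determines a facet $F\in\mathcal F_i$, and $z_i>0$, $(Mz)_i=1$ and $z+w>0$. Conversely, the vertex of $P_M$ dual to $F\in\mathcal F_i$ has $z_i>0$ and $(Mz)_i>0$, so exactly one multiple of it is a solution. This proves part 1.

For an ordered facet set $\epsilon(v_1,\dots,v_d)=\operatorname{sgn}\det(\ell_{v_1},\dots,\ell_{v_d},\ell)$. Suppose that the facets $R\cup\{v\}$ and $R\cup\{v'\}$ share the ridge $R$. The forms $\ell_v$ and $\ell_{v'}$ vanish at opposite ends of the edge of $P_M$ dual to $R$. So, modulo the forms in $R$, $\ell$ is a positive combination of $\ell_v$ and $\ell_{v'}$. Thus $\epsilon(R,v)=-\epsilon(R,v')$, and $\epsilon$ defines a fundamental cycle.

Let $z$ be the solution corresponding to $F\in\mathcal F_i$, and let $S$ be its support. Both $\ell$ and $\ell_{t_i}$ are positive at $z$, so we may replace $\ell$ by $\ell_{t_i}$ in $\epsilon(F)$. Move this row to position $i$. The resulting matrix has the $j$th row of $M$ for $j\in S$ and the $j$th row of $I$ otherwise. Therefore
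$$\operatorname{sgn}\det M_S=(-1)^{n-i}\epsilon(F)=(-1)^{n-1}\operatorname{sgn}F,$$
and part 2 follows from (3) and (4). ∎

### 2.4. Face rings and the Lefschetz theorem

Let $K$ be a simplicial complex with vertices in a finite set $V$. For $F\subset V$, write $x^F=\prod_{v\in F}x_v$. The *face ring* over a field $\Bbbk$ is
$$\Bbbk[K]=\Bbbk[x_v\mid v\in V]\big/(x^F\mid F\notin K).$$
Now let $K$ be a homology $(d-1)$-sphere, let $\Bbbk$ be infinite, and let $\theta_1,\dots,\theta_d$ be generic linear forms. Put $A(K)=\Bbbk[K]/(\theta_1,\dots,\theta_d)$. We use the following standard facts [20, Chaps. II, III].

- The Hilbert series of $\Bbbk[K]$ is $(h_0+\dots+h_dt^d)/(1-t)^d$, where $h_i=h_{d-i}=\dim A(K)_i$.
- The number of faces with $j$ vertices is $\sum_i\binom{d-i}{j-i}h_i$.
- $A(K)$ is spanned by the monomials $x^F$ with $F\in K$.

**Theorem 2.4 (Hard Lefschetz).** *Let $K$ be a homology $(d-1)$-sphere. There is an infinite field $\Bbbk$ such that, for generic linear forms $\theta_1,\dots,\theta_d,\omega$ and all $i\le d/2$, multiplication by $\omega^{d-2i}$ maps $A(K)_i$ onto $A(K)_{d-i}$.*

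For boundaries of polytopes, with $\Bbbk=\mathbb R$, this is due to Stanley [19]; see also McMullen [13]. For spheres it is due to Adiprasito [1] and Papadakis and Petrotou [18]. Karu and Xiao [11] give a proof for homology spheres, over a field of rational functions in characteristic 2.

*Remarks 2.5.* (1) Surjectivity is a Zariski open condition on the forms. So it holds generically once it holds for one choice.

(2) Theorems B and C, and Theorem A for polytopes, need only the polytope case.

## 3. The symmetric model

### 3.1. Rank one perturbations of $-I$

Let $a\in\mathbb R^n$ have positive entries and put $a(S)=\sum_{j\in S}a_j$. Assume that $a(S)\ne1$ for all $S\subset\mathbf n$. Define
$$M_a=\mathbf 1a^{T}-I,\qquad \chi(a)=\sum_{a(S)<1}(-1)^{|S|}.$$
Since $\det (M_a)_S=(-1)^{|S|}(1-a(S))\ne0$, $M_a$ is an $R_0$-matrix.

If $a(\mathbf n)>1$, the slice $\{z\in[0,1]^n\mid\langle a,z\rangle=1\}$ is a simple $(n-1)$-polytope. Let $K_a$ be the boundary complex of its dual, with $s_j$ standing for $z_j=0$ and $t_j$ for $z_j=1$. All faces of $K_a$ are complementary.

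Identify subsets of $\mathbf n$ with vertices of the cube. The facets of $K_a$ are then the edges $\{S,S\cup\{i\}\}$ for which $a(S)<1<a(S)+a_i$.

The *symmetric model* is given by $a^\star=\alpha\mathbf 1$, where $\alpha=1/(r+\frac12)$. Its sphere is $K_n^\star$.

**Lemma 3.1.** *(Notation and assumptions as above.)*

1. *$\deg M_a=\chi(a)$.*
2. *If $n\ge2$ and $a(\mathbf n)>1$, the labelling of $K_a$ has degree $\pm\chi(a)$.*
3. *$\chi(a^\star)=(-1)^rB_n$. If $n\ge3$, every integer between $0$ and $(-1)^rB_n$ equals $\chi(a)$ for some $a$ with $a_1<1$.*

*Proof.* (1) Take $q=\mathbf 1$ and put $\tau=1+\langle a,z\rangle$. A solution with support $S$ has $z_j=\tau$ on $S$, $w_j=\tau$ off $S$, and $\tau(1-a(S))=1$. It exists exactly when $a(S)<1$. Now apply (3).

(2) For $S\subset\mathbf n$, let $\sigma_S$ be the ordered simplex whose $j$th vertex is $t_j$ if $j\in S$ and $s_j$ otherwise. Put $\beta=\sum_{a(S)<1}(-1)^{|S|}\sigma_S$. In $\partial\beta$, the common face of $\sigma_S$ and $\sigma_{S\cup\{i\}}$ cancels whenever both simplices occur. What remains are the facets of $K_a$, with coefficients $\pm1$. So $\partial\beta$ is a fundamental cycle, and its image under $\pi$ is $\chi(a)\,\partial[1,\dots,n]$.

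(3) We have $\chi(a^\star)=\sum_{p\le r}(-1)^p\binom np=(-1)^r\binom{n-1}{r}$. If $n\ge3$, then $\alpha<1$. Choose $a$ near $a^\star$ with distinct subset sums. As $s$ decreases from $1$ towards $0$, $\chi(sa)$ changes in steps of $\pm1$, and it ends at $\sum_S(-1)^{|S|}=0$. ∎

**Example 3.2 (A minimal model).** Take $M=M_{a^\star}$ and break the symmetry from $S_n$ to $S_{n-1}$ by setting $q=\mathbf 1-\eta e_1$, $\eta\ge0$. Fix the support of $(z_2,\dots,z_n)$, and suppose that it has $p$ elements. There are two candidate solutions:
$$z_1=0,\quad w_1=\eta_p-\eta;\qquad\qquad w_1=0,\quad z_1=\frac{1-\eta(1-p\alpha)}{1-(p+1)\alpha},$$
where $\eta_p=1/(1-p\alpha)$.

- If $p>r$, neither is feasible.
- If $p<r$, both are feasible for $\eta<\eta_p$, and they annihilate at $\eta=\eta_p$.
- If $p=r$, the first passes into the second at $\eta=\eta_r$.

For large $\eta$, exactly $B_n=|\deg M|$ solutions remain. These are the analogues of the crossing curves of [3].

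### 3.2. Face numbers

For $0\le i\le d$, put
$$H_i=\sum_{e=0}^{\min(i,\,d-i)}\binom ne .$$

**Lemma 3.3.** *Let $n\ge3$ and let $K$ be a homology $(n-2)$-sphere on $s_1,t_1,\dots,s_n,t_n$. Suppose that every face is complementary and that every complementary set with at most $r$ elements is a face. Then $h_i(K)=H_i$ for all $i$.*

*The sphere $K_n^\star$ has these properties, and $\sum_i\binom{d-i}{j-i}H_i$ equals the number (2).*

*Proof.* In degrees at most $r$, $\Bbbk[K]$ agrees with $\Bbbk[x]/(x_{s_j}x_{t_j}\mid j\in\mathbf n)$, whose Hilbert series is $(1+t)^n/(1-t)^n$. Hence
$$\sum h_it^i\equiv\frac{(1+t)^n}{1-t}\pmod{t^{r+1}}.$$
This gives $h_i=H_i$ for $i\le r$, and $h_i=h_{d-i}$ gives the rest.

Consider a face of the cube with $p$ coordinates equal to $1$ and $j-p$ equal to $0$. It meets the hyperplane $\sum z_i=r+\frac12$ exactly when $p\le r$ and $j-p\le d-r$. So $c_j(K_n^\star)$ is given by (2), and both conditions hold automatically when $j\le r$. ∎

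*Remark 3.4.* The $K_a$ are Bier spheres [6]. The number $nB_n$ is O'Neil's maximum for the number of edges of the standard cube cut by a hyperplane [17].

## 4. The upper bound

### 4.1. Statement of the main estimate

It costs nothing to allow labels to be used more than twice.

**Theorem 4.1.** *Let $n\ge2$. Let $K$ be a labelled homology $(n-2)$-sphere in which the label $i$ is used at most $m_i$ times, where $m_i\ge1$. Define $g_e$ and $G_i$ by*
$$\prod_{i\in\mathbf n}\big(1+(m_i-1)t\big)=\sum_eg_et^e,\qquad G_i=\sum_{e=0}^{\min(i,\,d-i)}g_e .$$
*Then for $1\le j\le d$,*
$$c_j(K)\le\sum_{i=0}^j\binom{d-i}{j-i}G_i .$$
*In particular, $n\,|\deg\pi|\le c_d(K)\le\sum_{e=0}^r(n-2e)g_e$.*

#### 4.1.1. Sketch of the proof

We work in the face ring of the complex of complementary faces. Each such face pins a solution of a system of equations to its coordinate subspace. This bounds the number of faces by the dimensions of the graded pieces of a finite dimensional algebra $A$. The complementarity equations bound the lower half of $A$. The Lefschetz theorem bounds the upper half by the lower half.

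### 4.2. Preliminary results

Enlarge the vertex set to a disjoint union $V=V_1\cup\dots\cup V_n$, where $V_i$ has $m_i$ elements, all labelled $i$. Let $\Sigma$ be the complex of all complementary subsets of $V$, and set $L=K\cap\Sigma$. Then $\Bbbk[L]$ is a quotient of both $\Bbbk[K]$ and $\Bbbk[\Sigma]$.

Take $\Bbbk$ as in Theorem 2.4, and choose generic linear forms $\theta_1,\dots,\theta_d,\omega$. We impose finitely many non-empty Zariski open conditions on them. These are the conclusion of Theorem 2.4, the non-vanishing of all minors of the coefficient matrix, and the condition appearing in the proof of Lemma 4.3. Put
$$A=\Bbbk[L]/(\theta_1,\dots,\theta_d).$$

**Lemma 4.2.** *For $1\le j\le d$, $\ c_j(K)\le\sum_{i=0}^j\binom{d-i}{j-i}\dim A_i$.*

*Proof.* Let $R=\Bbbk[L]/(\theta_1,\dots,\theta_{j-1})$, and let $F\in L$ have $j$ vertices. The equations $\theta_1=\dots=\theta_{j-1}=0$ have a non-zero solution $p_F$ in the coordinate subspace $\Bbbk^F$. By Cramer's rule, its support is exactly $F$.

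Evaluation at $p_F$ is well defined on $R$. If $|F'|=j$, then $x^{F'}(p_F)\ne0$ if and only if $F'=F$. So the monomials $x^F$ are linearly independent in $R_j$, and $c_j(K)\le\dim R_j$.

Lift a homogeneous basis of $A$ to $R$. By induction on the degree, the lifts generate $R$ as a module over $\Bbbk[\theta_j,\dots,\theta_d]$. There are $\binom{d-i}{j-i}$ monomials of degree $j-i$ in these $d-j+1$ forms. The bound follows. ∎

**Lemma 4.3.** *For $i\le r$, $\ \dim A_i\le g_0+\dots+g_i$.*

*Proof.* The algebra $A/\omega A$ is a quotient of $\Bbbk[\Sigma]/(\theta_1,\dots,\theta_d,\omega)$, in which we divide by $d+1=n$ linear forms.

Consider first the $n$ special forms $\sum_{v\in V_i}x_v$. The ring $\Bbbk[\Sigma]$ is the tensor product over $i$ of the rings
$$\Bbbk[x_v\mid v\in V_i]\big/(x_ux_v\mid u\ne v).$$
Dividing the $i$th factor by the sum of its variables forces $x_v^2=0$, and leaves a ring with Hilbert series $1+(m_i-1)t$. So for the special forms the quotient has dimension $g_e$ in degree $e$.

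The condition that this dimension be at most $g_e$ for all $e\le r$ is Zariski open. It therefore holds for generic forms, and $\dim(A/\omega A)_e\le g_e$. Finally, use
$$\dim A_e\le\dim A_{e-1}+\dim(A/\omega A)_e$$
and induction on $e$. ∎

*Remark 4.4.* If every $m_i=2$, then $g_e=\binom ne$. This is the Bézout number $2^n$ of the complementarity equations, sorted by degree.

**Lemma 4.5.** *For $i\le r$, $\ \dim A_{d-i}\le\dim A_i$.*

*Proof.* The graded algebra $A$ is a quotient of $A(K)$. So the surjection in Theorem 2.4 induces a surjection $A_i\to A_{d-i}$. ∎

**Proof of Theorem 4.1.** Lemmas 4.3 and 4.5 give $\dim A_i\le G_i$ for $0\le i\le d$. Substitute in Lemma 4.2. When $j=d$ the bound is $\sum_iG_i$, in which $g_e$ occurs $d-2e+1=n-2e$ times. The estimate for the degree is (5). ∎

### 4.3. Proof of Theorem A

Take every $m_i=2$, so that $G_i=H_i$. Theorem 4.1 and Lemma 3.3 give the bound (2), which equals $nB_n$ when $j=d$. Lemma 3.3 also shows that $K_n^\star$ attains every bound, and that the stated conditions imply equality.

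Conversely, suppose that $c_d(K)=nB_n$. Then
$$c_d(K)\le\sum_{i=0}^d\dim A_i\le\sum_{i=0}^dH_i=nB_n$$
forces $\dim A_i=H_i$ for all $i$. In particular, $A_d\ne0$.

Let $F$ and $F'$ be facets of $K$ sharing a ridge $E$. Some non-zero combination of $\theta_1,\dots,\theta_d$ has zero coefficients on $E$. All its other coefficients are non-zero, because the $d\times d$ minors are. Multiplying it by $x^E$ shows that $x^F$ and $x^{F'}$ differ in $A(K)$ by a non-zero scalar factor. By connectedness, the same is true of any two facets.

If some facet were not complementary, its monomial would vanish in $A$. All facet monomials would then vanish in $A$, and since they span $A_d$ this is a contradiction.

Hence $L=K$, and $h_i(K)=\dim A_i=H_i$. So $K$ has the same face numbers as $K_n^\star$. For $j\le r$ it therefore has $2^j\binom nj$ faces with $j$ vertices, and these must be all the complementary sets of that size. ∎

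### 4.4. Maximal degree forces symmetry

**Proposition 4.6.** *Let $K$ be as in Theorem A, and suppose that $|\deg\pi|=B_n$. Then $K=K_n^\star$ after interchanging $s_j$ and $t_j$ for suitable $j$.*

*Proof.* By (5) and Theorem A, $K$ has $nB_n$ facets, all complementary and all of the same sign. Regard them as a set $\mathcal E$ of edges of the cube, as in Section 3.1.

A ridge of $K$ is a square of the cube containing exactly two edges of $\mathcal E$. By Remark 2.2 these two edges are not parallel, so they have a common endpoint.

For a vertex $S$ of the cube, let $J(S)\subset\mathbf n$ be the set of directions of the edges of $\mathcal E$ at $S$. Let $\{S,T\}\in\mathcal E$ have direction $i$, with $|S|$ even. For each $j\ne i$, the square through this edge with directions $i,j$ is a ridge. So $j$ lies in exactly one of $J(S)$ and $J(T)$, while $i$ lies in both. Writing $\triangle$ for symmetric difference, we may therefore define
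$$C=S\,\triangle\,(\mathbf n\smallsetminus J(S))=T\,\triangle\,J(T),\qquad p=n-|J(S)|=|J(T)|-1 .$$
Then $|S\triangle C|=p$ and $|T\triangle C|=p+1$.

The pair $(C,p)$ is determined by either endpoint of the edge. Facets sharing a ridge share an endpoint, so $(C,p)$ is the same for all edges of $\mathcal E$.

Interchange $s_j$ and $t_j$ for $j\in C$. Every edge of $\mathcal E$ now joins a set of size $p$ to a set of size $p+1$. There are $n\binom{n-1}{p}\le nB_n$ such edges. So $\mathcal E$ consists of all of them, and $p\in\{r,d-r\}$. Interchanging $s_j$ and $t_j$ for every $j$ exchanges these two values of $p$. ∎

### 4.5. Proof of Theorem B

Part 2 follows from Lemma 2.3 and Theorem 4.1. For its last statement, choose $i$ with $|\mathcal F_i|\le B_n$. The proper map $F_M$ is a local homeomorphism at every preimage of $e_i$. So the number of solutions is constant for $q$ near $-e_i$.

It follows from (3) that $|\deg M|\le B_n$ for generic $M$. Generic matrices are dense and the degree is locally constant, so the bound holds for every $R_0$-matrix. Part 3 follows from Lemma 2.3 and Proposition 4.6.

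It remains to realize every degree. For $n=2$, the matrices $I$, $-I$ and $M_{(2/3,2/3)}$ have degrees $1$, $0$ and $-1$.

For $n\ge3$, Lemma 3.1 realizes every integer between $0$ and $(-1)^rB_n$ by a matrix $M=M_a$ with $M_{11}<0$. Let $\rho$ change the sign of $x_1$. Then
$$F_M(\rho x)=Xx^+-Yx^-=Y\,F_{Y^{-1}X}(x),$$
where $X$ is $M$ with its first column replaced by $-e_1$, and $Y$ is $I$ with its first column replaced by $-Me_1$. Since $\det Y=-M_{11}>0$, the matrix $Y^{-1}X$ is an $R_0$-matrix of degree $-\deg M$. ∎

## 5. ReLU networks and simplicial maps

### 5.1. Proof of Theorem C

A feedforward network with $N$ ReLU units computes a map of the form
$$F(x)=Wx+Cy^++b,\qquad\text{where}\quad y=Ux+Ty^++b'.$$
Here $y\in\mathbb R^N$ lists the inputs to the units. The matrix $T$ is strictly lower triangular, so $x$ determines $y$. Such maps are known to reduce to complementarity problems [8]; we check that the reduction preserves the degree up to sign.

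Dropping $b$ and $b'$ changes $F$ by a bounded map, which affects neither properness nor degree. We may therefore assume that $F$ is positively homogeneous and vanishes only at the origin. After a small perturbation, we may also assume that $W$ is invertible. Define
$$\Phi(x,y)=(Wx+Cy^+,\ y-Ty^+-Ux).$$
This map vanishes only at the origin. We compute its degree in two systems of coordinates. Each change of coordinates is a positively homogeneous homeomorphism, and is joined to the identity through such maps by scaling $U,T$ or $C$ to zero.

In the coordinates $x$ and $v=y-Ty^+-Ux$, we have $\Phi=(\tilde F(x,v),v)$ with $\tilde F(x,0)=F(x)$. The homotopy $(\tilde F(x,sv),v)$, $0\le s\le1$, gives $\deg\Phi=\deg F$.

In the coordinates $u=x+W^{-1}Cy^+$ and $y$, we have
$$\Phi=(Wu,\ F_M(y)-Uu),\qquad M=I-T+UW^{-1}C.$$
So $M$ is an $R_0$-matrix. Scaling the term $Uu$ to zero gives $\deg\Phi=\pm\deg M$.

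Hence $|\deg F|\le B_N$, by Theorem B if $N\ge2$ and trivially if $N=1$. Finally, $F_M(x)=x+(M-I)x^+$ has one hidden layer of $N$ units. Taking $M=M_{a^\star}$ and extending by the identity on $\mathbb R^{p-N}$ attains the bound. ∎

### 5.2. Proof of Theorem D

We need two operations on a labelled homology $(n-2)$-sphere $K$.

Let $v$ be a vertex with label $i$. The *one-point suspension* $K'$ replaces $v$ by two vertices $v',v''$. Each facet $F\not\ni v$ gives the two facets $F\cup\{v'\}$ and $F\cup\{v''\}$. Each facet $F\ni v$ gives the facet $(F\smallsetminus\{v\})\cup\{v',v''\}$. Subdividing the edge $v'v''$ gives the ordinary suspension of $K$. So $K'$ is a homology sphere, and it is a sphere if $K$ is.

**Lemma 5.1.** *Each of the following operations preserves $|\deg\pi|$.*

1. *Pass to $K'$. Give $v''$ the label $i$. Give the new label $n+1$ to $v'$ and to any chosen set of the other vertices of $K$ labelled $i$.*
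2. *If $n\ge3$ and $v$ is the only vertex labelled $i$, pass to the link of $v$ and discard the label $i$.*

*Proof.* A fundamental cycle induces a fundamental cycle on the link of each vertex.

(1) Every facet of $K'$ contains $v'$ or $v''$. So the complementary facets omitting the label $n+1$ are the sets $F\cup\{v''\}$ with $F\in\mathcal F_i$. The link of $v''$ is a copy of $K$, so the signs agree up to a common factor. Apply (4).

(2) Fix $j\ne i$. Every facet in $\mathcal F_j$ contains $v$. Removing $v$ gives exactly the complementary facets of the link that omit $j$, again with the same signs up to a common factor. ∎

Suppose that $K$ has $n+e$ vertices and that $|\deg\pi|=D\ge2$. Every label is then used. Call $e$ the *excess*.

If a label is used at least three times, apply the first operation, giving the new label to $v'$ and to one other vertex. This preserves the excess. After finitely many steps, every label is used once or twice.

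Now apply the second operation for as long as some label is used only once. This does not increase the excess. We never reach a $0$-sphere, since its labellings have degree at most $1$ in absolute value.

We end with $n'$ labels, each used twice, where $3\le n'\le e$. By (5) and Theorem A,
$$D\le B_{n'}\le B_e .$$
Taking $n=m+2$ gives the lower bound in Theorem D.

For the upper bound, let $e$ be least with $B_e\ge D$, so that $3\le e\le m+2$. Lemma 3.1 gives an $(e-2)$-sphere $K_a$ with at most $2e$ vertices and degree $\pm D$. Apply the first operation $m+2-e$ times. The result is an $m$-sphere with at most $m+2+e$ vertices, and its labelling has degree $D$ for one of the two orientations. ∎

*Remark 5.2.* Outside the range of Theorem D, Theorem 4.1 still gives a lower bound. For $n=m+2$ labels and excess $e$, Maclaurin's inequality gives $g_i\le\binom ni(e/n)^i$. Hence
$$D\le\frac1n\sum_{i=0}^r(n-2i)\binom ni\Big(\frac en\Big)^i .$$
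For $m=2$ this is the bound $\lambda(2,D)\ge2D+2$ of [12].

## 6. Concluding comments

In [3], the number $B_n$ counts the solutions that survive in one highly symmetric family. For odd $n$, it is also the largest index, in absolute value, that a homogeneous quadratic vector field on $\mathbb R^{n-1}$ can have. This is Arnold's form of the Petrovskii–Oleinik inequality [4]. Theorem B is a piecewise linear counterpart of that inequality, with two additional features. It identifies a forcing that brings the actual number of solutions down to $B_n$ or fewer, and it shows that maximal degree forces the combinatorics of the symmetric model.

Three questions are left open. We do not know whether Theorem 4.1 is sharp when $n\ge5$ and every label is used the same number $m\ge3$ of times. Theorem D does not determine $\lambda(m,D)$ for $D>B_{m+2}$. Theorem C does not determine the largest degree of a network with $N$ units on $\mathbb R^p$ when $p<N$.
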